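# Limits of structure discovery for partially linear models on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

He and Wang (2020) identify the linear variables and the interactions of a partially linear model from the Hessian of the regression function. They remark that their estimation rate improves when the $p$ covariates lie on a $d$-dimensional manifold. We study how far structure discovery itself extends to such designs, for fixed $2\le d<p$. On a generic manifold, any sum of functions of at most $d-1$ variables extrapolates stably: near almost every point, its $L_2$ norm on a $p$-dimensional cube is bounded by its $L_2$ norm on the manifold. For $\alpha$-smooth models of interaction order $m<d$, with $\alpha>2$ and any number of nonlinear variables, the minimax rate for estimating the Hessian is then $n^{-(\alpha-2)/(2\alpha+m)}$. When the design is known, the minimax signal strength for recovering the structure is $n^{-2(\alpha-2)/(4\alpha+m)}$. Both are measured away from a closed null subset of the manifold. Identifiability fails at order $d$ on an open set of embedded discs, and at order $d+1$ on every generic manifold. Finally, with a Sobolev kernel, tuning based on $d$, and $p$ large, the estimator of He and Wang declares every variable linear on a generic manifold.

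**Keywords** Concurvity · Gradient learning · Interaction order · Manifold · Minimax lower bound · Partially linear models

## 1 Introduction

A partially linear model (PLM) is easy to interpret once one knows which variables act linearly and which ones interact. It takes the form

$$y=f^*(\mathbf x)+\epsilon=\mathbf x_{\mathcal L^*}^{\mathrm T}\boldsymbol\beta^*+h^*(\mathbf x_{\mathcal N^*})+\epsilon ,$$

where $\mathcal L^*$ and $\mathcal N^*$ partition the $p$ variables. Zhang et al. (2011), Huang et al. (2012) and Lian et al. (2015) learn this partition under additivity. He and Wang (2020) drop additivity and estimate the Hessian $\mathbf H^*$ of $f^*$. A zero row indicates a linear variable, and a nonzero off-diagonal entry indicates an interaction. They also remark that $p$ can be replaced by $d$ in their estimation rate when the covariates lie on a $d$-dimensional manifold. They do not discuss selection in that case.

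Manifold designs are known to help prediction (Bickel and Li 2007) and the estimation of tangential derivatives (Mukherjee et al. 2010; Aswani et al. 2011; Ye and Xie 2012). Structure discovery, however, needs derivatives along the coordinate axes, which point off the support. The standard theory of interaction models assumes a full-dimensional design (Stone 1994; Huang 1998). Recent identifiability results likewise use bounded densities or product supports (Ba et al. 2024; Ferrere et al. 2026; Kuskova et al. 2026). More is known for additive functions. Exact additive relations among covariates are called concurvity in statistics (Buja et al. 1989) and abelian relations in web geometry (Blaschke and Bol 1938). Vitushkin and Henkin (1967) study closedness of such sums in the plane, and Dong and Ma (2023) prove extrapolation bounds for additive models under conditions on pairs of covariates.

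In this paper we show that the intrinsic dimension limits the *order of the interactions* that can be discovered. Below that limit it does not enter the rate. The main step is an inequality showing that a generic $d$-dimensional manifold is locally as informative as a $p$-dimensional design for all models of order less than $d$. The inequality loses no derivatives, although two terms of the model may together involve more than $d$ variables and so have no joint density. To our knowledge it is new beyond the additive case. We derive matching upper and lower bounds from it, give counterexamples at higher orders, and show that the estimator of He and Wang can fail even when the structure is identifiable.

Two ideas in the proof are borrowed. The count of Taylor coefficients in Lemma 1 adapts the argument that Hilbert (1902) indicated with his thirteenth problem. Lemma 3 is a version with parameters of the smoothing property of curved averaging operators (Christ et al. 1999), and we prove it directly. The testing and estimation arguments follow Ingster and Suslina (2003) and Tsybakov (2009).

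Section 2 describes the setting and the procedures. Section 3 states the results, Section 4 gives examples, and Section 5 summarizes. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Preambles

We observe $n$ independent copies $(\mathbf x^{(i)},y_i)$ of $(\mathbf x,y)$. The law $\mu$ of $\mathbf x=(x_1,\dots,x_p)^{\mathrm T}$ is supported on a compact smooth $d$-dimensional submanifold $\mathcal X\subset\mathbb R^p$, possibly with boundary, where $2\le d<p$. Fix a closed cube $B$ containing $\mathcal X$ in its interior.

Write $Q(\mathbf x,\delta)$ for the cube with center $\mathbf x$ and half-side $\delta$. We use $\|\cdot\|_Q$ for the Lebesgue $L_2$ norm on a cube. For $V\subset\mathcal X$, $\|\cdot\|_V$ is the $L_2$ norm with respect to $d$-dimensional volume.

The models of *interaction order* at most $m$ form the space

$$\mathcal A_m=\Big\{f=\sum_{|S|\le m}h_S(\mathbf x_S)\text{ on }B:\ h_S\text{ continuous}\Big\}.$$

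For $m\geq1$ it contains every PLM with at most $m$ nonlinear variables, and every PLM whose interactions involve at most $m$ variables each. The components can be taken to be signed sums of restrictions of $f$, and hence as smooth as $f$. Partial derivatives of smooth members of $\mathcal A_m$ belong to $\mathcal A_m$.

Call an interior point of $\mathcal X$ *regular* if the following hold in a neighborhood of it.

* **(R1)** Any $d$ of the $p$ coordinates form a chart of $\mathcal X$.
* **(R2)** There are linear differential operators $D_1,\dots,D_p$ on $\mathcal X$, with smooth coefficients, such that $(\partial_lf)|_{\mathcal X}=D_l(f|_{\mathcal X})$ for every smooth $f\in\mathcal A_{d-1}$.
* **(R3)** Whenever $|A|,|T|\le d-1$ and $r=|A\setminus T|\ge1$, there are smooth tangent vector fields $X\ne0$ and $Y$ with $X\mathbf x_A=0$, $Y\mathbf x_T=0$ and
$$\det\big(X^iYx_l\big)_{0\le i<r,\ l\in A\setminus T}\neq0 .$$

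Condition (R2) may look restrictive, since it recovers normal derivatives from values on $\mathcal X$. Part of Theorem 1 is that all three conditions are generic. Here a property is *generic* if, for each compact $d$-manifold, it holds for a countable intersection of open dense sets of its embeddings in $\mathbb R^p$, in the $C^\infty$ topology.

### 2.2 Proposed procedures

Fix $\alpha>2$ and $L>0$. Let $\mathcal F_m$ consist of the $f\in\mathcal A_m$ with Hölder norm $\|f\|_{C^\alpha(B)}\le L$. Our convention is that $\alpha=3$ means a Lipschitz Hessian, which gives the Taylor condition of He and Wang.

For estimation, take a minimal sup-norm net of $\mathcal F_m$ with radius $n^{-\alpha/(2\alpha+m)}$ and elements in $\mathcal F_m$. Let $\widehat f$ be the least squares fit over this net, and set $\widehat{\mathbf H}=\nabla^2\widehat f$. This requires no knowledge of $\mathcal X$, $d$ or $\mu$.

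For selection, suppose that $\mu$ is known, and put $b=n^{-2/(4\alpha+m)}$. Approximating each component by piecewise polynomials gives a space $\mathcal P$ of dimension $O(b^{-m})$ that approximates $\mathcal F_m$ uniformly within $O(b^\alpha)$. For a pair $(l,l')$, let

$$Z=\{g\in\mathcal A_m\cap C^2(B):\partial_l\partial_{l'}g\equiv0\}.$$

Let $P_Z$ be the projection onto the closure of $Z$ in $L_2(\mu)$, and let $\Pi$ be the projection onto $(I-P_Z)\mathcal P$. Writing $\Pi(\cdot,\cdot)$ for its kernel, declare the entry $(l,l')$ nonzero when

$$\frac1{n(n-1)}\sum_{i\ne j}y_iy_j\,\Pi(\mathbf x^{(i)},\mathbf x^{(j)})>a_0b^{2\alpha},\tag{1}$$

where $a_0$ is a large constant. Declare a variable linear when no entry in its row is selected.

## 3 Asymptotic theory

We start with the geometric result.

**Theorem 1**

*(a) For a generic $\mathcal X$, the regular points form an open dense set of full volume.*

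*(b) Let $\mathbf x_0$ be a regular point and $V$ any neighborhood of it in $\mathcal X$. There are a $p$-dimensional cube $Q$ centered at $\mathbf x_0$ and a constant $C$ such that*

$$\|f\|_Q\le C\|f\|_V\qquad\text{for all }f\in\mathcal A_{d-1}.\tag{2}$$

In particular, two $C^2$ models of order less than $d$ that agree on a generic $\mathcal X$ have the same gradient and Hessian everywhere on $\mathcal X$. The statistical results use three assumptions.

**Assumption 1** The density of $\mu$ with respect to volume on $\mathcal X$ lies between two positive constants.

**Assumption 2** For some $\sigma>0$ and all real $t$, $E(e^{t\epsilon}\mid\mathbf x)\le e^{\sigma^2t^2/2}$.

**Assumption 3** The set $U\subset\mathcal X$ is nonempty and relatively open, and its closure consists of regular points.

Assumption 2 implies $E(\epsilon\mid\mathbf x)=0$ and lets the error law depend on $\mathbf x$. All suprema below include these error laws. The set $U$ is where the Hessian is measured. It plays the role of the trimmed support in Assumption 4 of He and Wang, and on a generic manifold $\mu(U)$ can be arbitrarily close to one. Constants may depend on $\mathcal X,B,U,\mu,\alpha,L$ and $\sigma$.

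**Theorem 2** *Suppose Assumptions 1–3 hold and $1\le m<d$. There are $c,C>0$ such that, for all large $n$,*

$$c\,n^{-\frac{2(\alpha-2)}{2\alpha+m}}\le\inf_{\widetilde{\mathbf H}}\sup_{f^*\in\mathcal F_m}E\sum_{l,l'}\|\widetilde H_{ll'}-H^*_{ll'}\|_U^2\le C\,n^{-\frac{2(\alpha-2)}{2\alpha+m}} .$$

*The lower bound holds even if $\mu$ is known, and $\widehat{\mathbf H}$ attains the upper bound.*

Let $\mathcal F_m(\rho)$ contain the $f^*\in\mathcal F_m$ for which each entry $H^*_{ll'}$ either vanishes on $B$ or satisfies $\|H^*_{ll'}\|_U\ge\rho$.

**Theorem 3** *Suppose Assumptions 1–3 hold, $1\le m<d$, and $\mu$ is known. Put $\rho_n=n^{-2(\alpha-2)/(4\alpha+m)}$.*

*(a) For each $\gamma>0$ there are $a_0$ and $C$ such that, for all large $n$, rule (1) recovers the whole zero pattern of $\mathbf H^*$ with probability at least $1-\gamma$, uniformly over $\mathcal F_m(C\rho_n)$.*

*(b) There is $c>0$ such that, for all large $n$, every estimator of $\mathcal L^*$ has worst-case error probability at least $1/3$ over $\mathcal F_m(c\rho_n)$.*

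These are the classical exponents for a single function of $m$ variables. Neither $p$ nor $d$ appears in them, and all $p$ variables may be nonlinear. The next result shows what happens when $m\ge d$.

**Theorem 4** *Let $U$ be a nonempty open set of interior points of $\mathcal X$ at which (R1) holds. Suppose that either*

*(a) $m\ge d$, and two different sets of $d$ coordinates each embed $\mathcal X$ in $\mathbb R^d$; or*

*(b) $m\ge d+1$.*

*Then, for some $\rho>0$, two members of $\mathcal F_m(\rho)$ agree on $\mathcal X$ and have different sets of linear variables. Every selector therefore has worst-case error probability at least $1/2$, at every sample size.*

The geometric condition in (a) holds for every sufficiently small disc around a point satisfying (R1), and it is stable under perturbation. Thus Theorems 2 and 3 cannot be extended to $m=d$, even for generic supports. By (b), selection with no restriction on the model is impossible on a generic manifold.

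Finally, consider the estimator $(\widehat{\mathbf g},\widehat{\mathbf H}^{\rm HW})$ of He and Wang. With $\mathbf z_{ij}=\mathbf x^{(j)}-\mathbf x^{(i)}$ and $w_{ij}=e^{-|\mathbf z_{ij}|^2/s^2}$, it minimizes

$$\frac1{n(n-1)}\sum_{i,j}w_{ij}\Big(y_i-y_j+\mathbf g(\mathbf x^{(i)})^{\mathrm T}\mathbf z_{ij}+\tfrac12\mathbf z_{ij}^{\mathrm T}\mathbf H(\mathbf x^{(i)})\mathbf z_{ij}\Big)^2+\lambda_0\sum_l\|g_l\|_{\mathcal H}^2+\lambda_1\sum_{l,l'}\pi_{ll'}\|H_{ll'}\|_{\mathcal H}\tag{3}$$

over a reproducing kernel Hilbert space $\mathcal H$.

Call $\mathcal X$ *$k$-free* if the partial derivatives of orders $1,\dots,k$ of a parametrization are linearly independent at every point (see Gromov 1986). There are $N_k=\binom{d+k}{d}-1$ such derivatives, and the rank-deficient $p\times N_k$ matrices have codimension $p-N_k+1$. By the jet transversality theorem, $k$-freeness is generic when $p\ge N_k+d$.

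**Theorem 5** *Suppose Assumption 2 holds, $\mathcal X$ is $k$-free and $f^*$ is $C^\infty$. Suppose that the kernel is bounded, that $\mathcal H\supset C^\infty(\mathcal X)$, and that the possibly random weights $\pi_{ll'}$ exceed a positive constant with probability tending to one. If*

$$s^{k+1}+\lambda_0^{1/2}+(n\lambda_0)^{-1/2}=o(\lambda_1),\tag{4}$$

*then $P(\widehat{\mathbf H}^{\rm HW}=\mathbf 0)\to1$.*

Sobolev kernels satisfy the conditions on $\mathcal H$. Replacing $p$ by $d$ in the tuning of He and Wang gives

$$\lambda_0=n^{-1/4},\qquad\lambda_1=n^{-\frac1{4(d+2)}},\qquad s=n^{-\frac1{4(d+6)(d+2+2\theta)}},$$

where $\theta$ is their Hölder exponent for the density. Then (4) holds once $k+1>(d+6)(d+2+2\theta)/(d+2)$.

For example, take $d=2$, $\theta=1$ and $p\ge92$. On a generic surface, their estimator with this tuning finds no nonlinear variable in any smooth additive model, although Theorem 3 shows that the structure is recoverable. The reason is that the normal components of $\mathbf g$ absorb the nonlinearity.

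## 4 Examples

**Example 1** Let $\mathcal X$ be a surface $x_3=\phi(x_1,x_2)$, and let $F=h_1(x_1)+h_2(x_2)+h_3(\phi)$. Denote partial derivatives of $F$ and $\phi$ by subscripts, and put $Y=\phi_2\partial_1-\phi_1\partial_2$. Then

$$Y\Big(\frac{F_{12}}{\phi_1\phi_2}\Big)=h_3'(\phi)\;Y\Big(\frac{\phi_{12}}{\phi_1\phi_2}\Big).$$

So a point is regular if $\phi_1\phi_2\neq0$ and the last factor is nonzero. That factor is a multiple of the classical Blaschke curvature. The origin is regular for $\phi=x_1+x_2+x_1^2x_2$. No point is regular for $\phi=x_1x_2$ on the positive quadrant, where $\log x_1+\log x_2=\log x_3$.

**Example 2** Flat supports and spheres have no regular points. On each of them, a linear function or an additive quadratic with nonzero gradient vanishes. The most familiar manifolds are therefore exceptional for structure discovery.

**Example 3** Taylor expansions of low order cannot identify the Hessian at a point. Let $p\ge4$, let (R1) hold at $\mathbf 0\in\mathcal X$, and let $2\le k<\binom p{d-1}$. Then some polynomial $f\in\mathcal A_{d-1}$ has $\nabla^2f(\mathbf 0)\ne\mathbf 0$ and is $O(|\mathbf x|^{k+1})$ on $\mathcal X$.

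To see this, note that the sets of $d-1$ coordinates span $\binom p{d-1}$ distinct hyperplanes of the cotangent space. No nonzero polynomial of degree $j\le k$ vanishes on all of them. By duality, the $j$th powers of their elements span all forms of degree $j$ on the tangent space.

Now start from a nonzero quadratic form in $\mathcal A_{d-1}$ that vanishes on the tangent space. For $d=2$ a diagonal one exists because $p>3$. For $d\ge3$ take the square of a normal linear form. Then cancel the terms of degrees $3,\dots,k$ in its restriction to $\mathcal X$, one degree at a time.

## 5 Summary

On a generic $d$-dimensional manifold, the Hessian of a PLM is identifiable whenever its interactions have order less than $d$. The optimal exponents, measured away from the irregular points, depend only on that order and the smoothness. The restriction on the order cannot be relaxed in general.

Three questions remain open. We have not settled order exactly $d$ on manifolds without boundary, where global folding of the coordinate projections may supply information. We do not know the rates when $U$ includes the irregular points. Finally, the sharp selection rate is attained here only for a known design, and the constants are not tracked as $p$ grows.

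## Appendix: technical proofs

Constants $c$ and $C$ may change from line to line. We write $\partial_S=\prod_{l\in S}\partial_l$.

**Lemma 1** *There is a nonzero polynomial in finitely many derivatives of a local parametrization $\Phi:\mathbb R^d\to\mathbb R^p$, depending only on $p$ and $d$, whose nonvanishing at a point implies that the point is regular.*

*Proof* It suffices to find such a polynomial for each condition and multiply them. For (R1), take the product of the $d\times d$ minors of the Jacobian.

*Condition (R2).* Let $\mathcal W$ be the space of polynomials in $d$ variables with degree at most $k$ and no constant term. Let $\mathcal V$ be the corresponding space of polynomials in $\mathcal A_{d-1}$. Then

$$\dim\mathcal V=\sum_{i=1}^{d-1}\binom pi\binom ki,\qquad\dim\mathcal W=\binom{k+d}d-1 .$$

Fix $k$ so large that $\dim\mathcal V<\dim\mathcal W$. For $\phi\in\mathcal W^p$, define $M_\phi:\mathcal V\to\mathcal W$ by truncating $f\circ\phi$ at degree $k$. Consider

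$$\mathcal Z=\{(\phi,f):M_\phi f=0,\ \nabla f(\mathbf 0)\ne\mathbf 0\}.$$

The derivative of $M_\phi f$ with respect to $\phi$ sends $\dot\phi$ to the truncation of $\sum_l(\partial_lf\circ\phi)\dot\phi_l$. If $\partial_lf(\mathbf 0)\ne0$, multiplication by $\partial_lf\circ\phi$ is invertible on $\mathcal W$, so this derivative is onto. Hence $\mathcal Z$ is a manifold of dimension

$$p\dim\mathcal W+\dim\mathcal V-\dim\mathcal W<p\dim\mathcal W,$$

and its projection to $\mathcal W^p$ has measure zero.

For almost every $\phi$, the functional $f\mapsto\partial_lf(\mathbf 0)$ therefore lies in the row space of $M_\phi$. The entries of $M_\phi$ are polynomials in $\phi$. The rank of such a matrix over the field of rational functions equals its rank at almost every $\phi$. Thus $\partial_lf(\mathbf 0)$ is a linear combination of the coefficients of $M_\phi f$, with weights that are rational in $\phi$.

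Apply this identity at each point to the centered Taylor polynomials of $\Phi$ and $f$. It gives (R2) wherever a common denominator is nonzero.

*Condition (R3).* Complete $\mathbf x_A$ to a list $q_1,\dots,q_{d-1}$ by adding some of the parameters $u_1,\dots,u_d$, and set $Xg=\det(\nabla g,\nabla q_1,\dots,\nabla q_{d-1})$. Define $Y$ from $\mathbf x_T$ in the same way. Then $Xu_2$ and the determinant in (R3) are polynomials in derivatives of $\Phi$. It is enough to find one $\Phi$, and one choice of added parameters, for which both are nonzero.

Let the entries of $\mathbf x_T$ be distinct members of $u_2,\dots,u_d$, with those of $\mathbf x_{A\cap T}$ among $u_{r+2},\dots,u_d$. This is possible because $|A\cap T|\le d-1-r$. Put

$$\mathbf x_{A\setminus T}=(u_1,\ u_3+u_2u_1,\ \dots,\ u_{r+1}+u_2^{r-1}u_1).$$

Complete $\mathbf x_T$ within $u_2,\dots,u_d$, and complete $\mathbf x_A$ within $u_{r+2},\dots,u_d$. Then $Y=\pm\partial/\partial u_1$, $Xu_2=\pm1$ and $Y\mathbf x_{A\setminus T}=\pm(1,u_2,\dots,u_2^{r-1})$. The determinant is $\pm\prod_{i<r}i!\ne0$. □

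For Lemmas 2–4, fix a regular point $\mathbf x_0$ and a small neighborhood $V_0\subset V$. Take its closure inside all the charts involved, so that (R1)–(R3) hold with uniform bounds. Points $\mathbf x\in\mathcal X$ are taken close to $\mathbf x_0$, and $\delta$ is small. Constants do not depend on $\mathbf x$ or $\delta$.

**Lemma 2** *There are $K\geq 1$ and $C_1\geq2$ with the following property. For every $\varphi\in C_c^\infty(Q(\mathbf x,2\delta))$ there is $\psi\in C_c^\infty(\mathcal X\cap Q(\mathbf x,C_1\delta))$ such that*

$$\|\psi\|_{C^1}\le C\delta^{-K}\|\varphi\|_{C^K},$$

*and the signed measures $\varphi\,d\mathbf z$ and $\psi\,d\mathrm{vol}$ have the same marginal on every set of at most $d-1$ coordinates.*

*Proof* We must arrange that $\int f\varphi=\int_{\mathcal X}f\psi$ for all smooth $f\in\mathcal A_{d-1}$. Let $\varrho_l$ be a fixed smooth probability density, rescaled to $[x_l-\delta,x_l+\delta]$. Let $f=\sum_{|S|<d}f_S$ be the ANOVA decomposition under $\bigotimes_l\varrho_l$.

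It suffices to represent each functional $f\mapsto\int f_S\zeta$, where $\zeta\in C_c^\infty(\mathbb R^S)$ is supported within $O(\delta)$ of $\mathbf x_S$. We use downward induction on $|S|$.

Since $\int f_S\varrho_l\,dz_l=0$ for $l\in S$, we may replace $\zeta$ by $\zeta-\varrho_l\int\zeta\,dz_l$ for each such $l$. Then $\zeta$ integrates to zero in each variable. Hence $\zeta=(-1)^{|S|}\partial_S\Psi$ for a smooth $\Psi$ supported within $O(\delta)$ of $\mathbf x_S$.

Choose a chart of $d$ coordinates containing $S$, and multiply $\Psi$ by $\varrho_l$ in the remaining ones. This gives a smooth signed density $\vartheta$ on $\mathcal X$ with $S$-marginal $\Psi$. By (R1), its marginals $\vartheta_T$ are smooth for all $|T|<d$. Iterating (R2) gives $(\partial_Sf)|_{\mathcal X}=D_S(f|_{\mathcal X})$, where $D_S$ is a composition of the $D_l$, $l\in S$. Therefore

$$\int_{\mathcal X}f\,D_S^*\vartheta=\int_{\mathcal X}(\partial_Sf)\,\vartheta=\int f_S\zeta+(-1)^{|S|}\sum_{T\supsetneq S,\ |T|<d}\int f_T\,\partial_S\vartheta_T .$$

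The sum is empty when $|S|=d-1$, and is otherwise represented by the induction hypothesis.

The construction has a bounded number of steps. Each enlarges supports by a bounded factor and costs a bounded number of derivatives and powers of $\delta^{-1}$. This gives the stated bounds. □

**Lemma 3** *Let $|A|,|T|<d$ and $A\not\subset T$. Suppose that the Fourier transform of $g\in L_2(\mathbb R^A)$ is supported in $\{|\boldsymbol\xi_{A\setminus T}|\ge\Lambda\}$, where $\Lambda\ge1$. Then, for $h\in L_2(\mathbb R^T)$ and $\psi\in C_c^1(V_0)$,*

$$\Big|\int_{\mathcal X}g(\mathbf x_A)h(\mathbf x_T)\psi\Big|\le C\Lambda^{-1/(6d)}\|\psi\|_{C^1}\|g\|_2\|h\|_2 .$$

*Proof* By summing over dyadic shells, we may assume that the spectrum lies in $\{\Lambda\le|\boldsymbol\xi_{A\setminus T}|\le2\Lambda\}$. Take $X$ and $Y$ from (R3). Use coordinates $(\mathbf v,\mathbf w,\mathbf t)$ on a box, with $\mathbf v=\mathbf x_{A\setminus T}$, $\mathbf w=\mathbf x_{A\cap T}$ and $X=\partial/\partial t_1$. Put $\mathbf a=Y\mathbf v$.

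By (R3), for each unit vector $\boldsymbol\eta$ and at each point, one of the derivatives $\partial_{t_1}^i(\mathbf a^{\mathrm T}\boldsymbol\eta)$, $i<r$, is bounded away from zero. Split the range of $t_1$ into boundedly many intervals, on each of which a single derivative has this property. The one-dimensional sublevel estimate states that $|q^{(i)}|\ge1$ on an interval, with $i\geq1$, implies $|\{|q|\le u\}|\le C_iu^{1/i}$ (Carbery et al. 1999). It follows that $|\{\mathbf t:|\mathbf a^{\mathrm T}\boldsymbol\eta|\le u\}|\le Cu^{1/d}$. Integrating over levels gives

$$\int\min\{1,|\mathbf a(\mathbf v,\mathbf w,\mathbf t)^{\mathrm T}\boldsymbol\xi|^{-2}\}\,d\mathbf t\le C(1+|\boldsymbol\xi|)^{-1/d},\tag{5}$$

uniformly in $\mathbf v$ and $\mathbf w$.

Let $\Gamma_\tau$ be the flow of $Y$, and put $\ell=c\Lambda^{-2/3}$ with $c$ small. The flow preserves $h(\mathbf x_T)$ and $\mathbf w$, and its Jacobian is $1+O(\tau)$. Change variables by $\Gamma_\tau$ and average over $0\le\tau\le\ell$. The integral in the lemma is then bounded by

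$$C\|\psi\|_{C^1}\|h\|_2\big(\ell\|g\|_2+\|\bar g\|_{V_0}\big),\qquad\bar g=\frac1\ell\int_0^\ell g(\mathbf x_A\circ\Gamma_\tau)\,d\tau .\tag{6}$$

Partition the $\mathbf v$-space into cubes of side $\ell$ with centers $\mathbf v_j$. On the $j$th cube,

$$\mathbf v\circ\Gamma_\tau=\mathbf v+\tau\,\mathbf a(\mathbf v_j,\mathbf w,\mathbf t)+O(\ell^2).$$

Every convex combination of the exact map and this translation has $\mathbf v$-derivative $I+O(\ell)$, and so is bi-Lipschitz on the cube. Apply the mean value formula, change variables and sum over the cubes. This shows that using the translations changes $\bar g$ in $L_2$ by at most

$$C\ell^2\|\nabla_{\mathbf v}g\|_2\le C\ell^2\Lambda\|g\|_2 .$$

Let $\chi_j(\mathbf v)$ be cutoffs at scale $\ell$, with bounded overlap, equal to one on all these translates of the $j$th cube. Put $g_j=\chi_jg$. Averaging translates is a Fourier multiplier in $\mathbf v$ of modulus at most $\min\{1,2/(\ell|\mathbf a^{\mathrm T}\boldsymbol\xi|)\}$. By Plancherel's identity and (5), the squared norm of the modified $\bar g$ is at most

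$$C\sum_j\iint|\widehat g_j(\boldsymbol\xi,\mathbf w)|^2(1+\ell|\boldsymbol\xi|)^{-1/d}\,d\boldsymbol\xi\,d\mathbf w .\tag{7}$$

The spectral assumption lets us write $g=\operatorname{div}_{\mathbf v}\mathbf G$ with $\|\mathbf G\|_2\le\|g\|_2/\Lambda$. Then $g_j=\operatorname{div}_{\mathbf v}(\chi_j\mathbf G)-\mathbf G^{\mathrm T}\nabla\chi_j$. So (7) with exponent $-2$ in place of $-1/d$ is at most $C(\ell\Lambda)^{-2}\|g\|_2^2$. With exponent $0$ it is at most $C\|g\|_2^2$. By Hölder's inequality, (7) is at most $C(\ell\Lambda)^{-1/d}\|g\|_2^2$.

Thus $\|\bar g\|_{V_0}\le C(\Lambda^{-1/3}+\Lambda^{-1/(6d)})\|g\|_2$, and (6) completes the proof. □

**Lemma 4** *For each $C_1$ there is $C_2$ such that every $f\in\mathcal A_{d-1}$ satisfies*

$$\|f\|_{Q(\mathbf x,C_1\delta)}\le C_2\sup\big\{\|f\|_{Q(\mathbf x',\delta/2)}:\mathbf x'\in\mathcal X\cap Q(\mathbf x,C_2\delta)\big\}.$$

*Proof* Denote the supremum by $N(C_2)$. Put $\tau=\delta/6$. Let $\Delta_S$ be the product of the forward differences with step $\tau$ in the coordinates of $S$, and set $n_S(\mathbf z)=\|\Delta_Sf\|_{Q(\mathbf z,\tau)}$.

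We claim that for each $R$ there is $R'$ such that $n_S(\mathbf z)\le R'N(R')$ for all $\mathbf z\in Q(\mathbf x,R\delta)$. For $|S|=d$ this holds because $\Delta_Sf=0$. We proceed by downward induction.

Let $|S|<d$. By (R1), there is $\mathbf x'\in\mathcal X$ within $O(\delta)$ of $\mathbf x$ with $\mathbf x'_S=\mathbf z_S$. A bounded number of steps $\pm\tau\mathbf e_l$, $l\notin S$, takes $\mathbf z$ to a point $\mathbf z'\in Q(\mathbf x',\tau)$. At that point, $n_S(\mathbf z')\le2^{|S|}\|f\|_{Q(\mathbf x',3\tau)}$. Each step is controlled by the induction hypothesis, since

$$|n_S(\mathbf z+\tau\mathbf e_l)-n_S(\mathbf z)|\le n_{S\cup\{l\}}(\mathbf z).$$

This proves the claim. Take $S=\varnothing$ and cover $Q(\mathbf x,C_1\delta)$ by boundedly many cubes of half-side $\tau$. □

**Proof of Theorem 1** (a) Cover the interior of the manifold by countably many compact coordinate balls. Fix one ball and an integer $i\ge1$. Consider the embeddings for which the polynomial of Lemma 1 vanishes on a subset of the ball of measure less than $1/i$.

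This set of embeddings is open, since the same measure bound holds for a small sublevel set of the polynomial. To see that it is dense, add to $\Phi$ a polynomial map of sufficiently high degree, multiplied by a cutoff equal to one on the ball. At each point, almost every choice of its coefficients makes the polynomial of Lemma 1 nonzero. By Fubini's theorem, almost every choice gives a null zero set. Intersecting over all balls and all $i$ gives full volume, and hence density. The regular set is open by definition.

(b) We first show that, for some $K'$,

$$\|f\|_{Q(\mathbf x,\delta)}\le C\delta^{-K'}\|f\|_V+C\delta\,\|f\|_{Q(\mathbf x,C_1\delta)} .\tag{8}$$

Write $Q_1=Q(\mathbf x,C_1\delta)$. Let $f=\sum_{|T|<d}f_T$ be the ANOVA decomposition under the uniform law on $Q_1$, with each component extended by zero. Orthogonality gives $\|f_T\|_{L_2(\mathbb R^T)}\le C\delta^{-p/2}\|f\|_{Q_1}$. Let $\chi$ be a smooth cutoff at scale $\delta$, equal to one on $Q(\mathbf x,\delta)$ and supported inside $Q(\mathbf x,2\delta)$. We bound the Fourier transform of $\chi f$.

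Define thresholds by

$$\Lambda_p=\delta^{-1},\qquad\Lambda_{a-1}=\Lambda_a^{6d(2K+p+1)}\quad(1\le a\le p).$$

For a set $A$ with $|A|=a$, let

$$\Omega_A=\{\boldsymbol\xi:\ |\xi_l|>\Lambda_{a-1}\text{ for }l\in A,\quad|\xi_l|\le\Lambda_a\text{ for }l\notin A\}.$$

These sets cover $\mathbb R^p$. Indeed, order the $|\xi_l|$ decreasingly, append a zero, and take the least $a$ for which the $(a+1)$st term is at most $\Lambda_a$.

Fix $A$ and $\boldsymbol\xi_{A^c}\in[-\Lambda_a,\Lambda_a]^{p-a}$. Put $\varphi(\mathbf z)=\chi(\mathbf z)\exp(-\mathrm i\boldsymbol\xi_{A^c}^{\mathrm T}\mathbf z_{A^c})$, and take $\psi$ from Lemma 2. Both functions have $C^1$ norm at most $C\Lambda_a^{2K}$. Up to a constant, the $L_2$ norm of $\widehat{\chi f}$ on the corresponding slice of $\Omega_A$ is the supremum of $|\int fg\varphi|$. Here $g=g(\mathbf z_A)$ has unit norm and spectrum in $\{|\xi_l|>\Lambda_{a-1},\ l\in A\}$.

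Suppose that $A\not\subset T$, and choose $l\in A\setminus T$. Write $g=\partial_lG$ with $\|G\|_2\le\Lambda_{a-1}^{-1}$. Integration by parts gives

$$\Big|\int f_Tg\varphi\Big|\le C\Lambda_{a-1}^{-1}\Lambda_a^{2K}\|f_T\|_2 .\tag{9}$$

If $a\ge d$, this covers every $T$.

Now let $a<d$. When $A\subset T$, the product $f_Tg$ depends only on $\mathbf z_T$, so Lemma 2 gives $\int f_Tg\varphi=\int_{\mathcal X}f_Tg\psi$. Hence

$$\int fg\varphi=\int_{\mathcal X}fg\psi+\sum_{T\not\supset A}\Big(\int f_Tg\varphi-\int_{\mathcal X}f_Tg\psi\Big).$$

Bound the first term by the Cauchy–Schwarz inequality and (R1), and the sum by (9) and Lemma 3. For every $a$ we obtain

$$\Big|\int fg\varphi\Big|\le C\Lambda_a^{2K}\Big(\|f\|_V+\Lambda_{a-1}^{-1/(6d)}\delta^{-p/2}\|f\|_{Q_1}\Big),$$

with no second term when $a=0$. Integrating the square over $\boldsymbol\xi_{A^c}$ multiplies this bound by at most $C\Lambda_a^{p/2}$. By the choice of thresholds, the coefficient of $\|f\|_{Q_1}$ is then at most $C/\Lambda_a\le C\delta$. Every threshold is a fixed power of $\delta^{-1}$, so summing over $A$ proves (8).

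It remains to absorb the last term of (8). Fix a small $r_0>0$. For $\mathbf x\in\mathcal X$ with $|\mathbf x-\mathbf x_0|_\infty<r_0$, put $\delta(\mathbf x)=c_0(r_0-|\mathbf x-\mathbf x_0|_\infty)$, and let

$$M=\sup_{\mathbf x}\ \delta(\mathbf x)^{K'}\|f\|_{Q(\mathbf x,\delta(\mathbf x))}<\infty .$$

If $c_0C_2\le1/2$, every point $\mathbf x'$ in Lemma 4 has $\delta(\mathbf x')\ge\delta(\mathbf x)/2$. Then (8) and Lemma 4 give

$$M\le C\|f\|_V+CC_22^{K'}c_0r_0\,M .$$

For small $c_0$ this yields $M\le2C\|f\|_V$. Taking $\mathbf x=\mathbf x_0$ proves (2). □

**Lemma 5** *Suppose Assumptions 1 and 3 hold and $m<d$. Let $f\in\mathcal F_m$, and let $g\in\mathcal A_m\cap C^2(B)$ satisfy $\partial_l\partial_{l'}g\equiv0$. For all small $b>0$,*

$$\|\partial_l\partial_{l'}f\|_U\le Cb^{-2}\|f-g\|_{L_2(\mu)}+Cb^{\alpha-2}.$$

*Proof* Take a cube $Q\subset B$ from Theorem 1 around a point of $\overline U$, and let $Q'$ be its concentric half. Let $\kappa_b$ be a smooth compactly supported kernel with bandwidth $b$, integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Put $H=\partial_l\partial_{l'}f$. On $Q'$,

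$$|H-\kappa_b*H|\le Cb^{\alpha-2},\qquad\kappa_b*H=(\partial_l\partial_{l'}\kappa_b)*(f-g).$$

Young's inequality and (2) give the required bound for $\|H\|_{Q'}$.

Next, $H\in\mathcal A_m$, and by (R1) the volume on $\overline U$ has bounded marginal densities on sets of at most $m$ coordinates. The ANOVA decomposition on $Q'$ therefore gives $\|H\|_{U\cap Q'}\le C\|H\|_{Q'}$. Finitely many cubes $Q'$ cover $\overline U$. □

**Proof of Theorem 2** The sup-norm entropy of $\mathcal F_m$ at radius $u$ is $O(u^{-m/\alpha})$, since each component lies in a Hölder ball in at most $m$ variables. By Bernstein's inequality and a union bound, least squares over $N$ uniformly bounded functions satisfies

$$E\|\widehat f-f^*\|_{L_2(\mu)}^2\le C\Big(\min_g\|g-f^*\|_{L_2(\mu)}^2+\frac{\log(2N)}n\Big).$$

For our net the right side is $O(b^{2\alpha})$ with $b=n^{-1/(2\alpha+m)}$. Lemma 5, applied to $(\widehat f-f^*)/2$ and $g=0$, gives the upper bound.

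For the lower bound, fix $S$ with $|S|=m$. The projection of $U$ to $\mathbb R^S$ is open. By Sard's theorem and compactness, it contains a small closed cube with no critical value of $\mathbf x_S:\mathcal X\to\mathbb R^S$. On this cube the density of $\mathbf x_S$ is bounded above. After shrinking the cube, the contribution of $U$ to that density is also bounded below.

Place in the cube $J\asymp b^{-m}$ disjointly supported bumps

$$f_j=cb^\alpha\phi\big((\mathbf x_S-\mathbf c_j)/b\big),$$

where $\phi$ is nonzero, smooth and compactly supported. No second partial derivative of such a function vanishes identically. For $\boldsymbol\omega\in\{\pm1\}^J$, put $f_{\boldsymbol\omega}=\sum_j\omega_jf_j$. If $c$ is small, then $f_{\boldsymbol\omega}\in\mathcal F_m$ and $|f_{\boldsymbol\omega}|\le\sigma/2$. Moreover,

$$\|f_j\|_{L_2(\mu)}^2\le Cb^{2\alpha+m},\qquad\|\partial_l\partial_{l'}f_j\|_U^2\ge cb^{2\alpha-4+m}\quad(l,l'\in S).\tag{10}$$

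Let $y\in\{-\sigma,\sigma\}$ have conditional mean $f_{\boldsymbol\omega}(\mathbf x)$. Assumption 2 holds by Hoeffding's lemma. The sample laws for two sign vectors that differ in one place have Kullback–Leibler divergence at most $Cnb^{2\alpha+m}$. Take $b$ to be a small multiple of $n^{-1/(2\alpha+m)}$. Assouad's lemma and (10) bound the risk below by $cJb^{2\alpha-4+m}\asymp b^{2\alpha-4}$. □

**Proof of Theorem 3** (a) The statistic in (1) has mean $\|\Pi f^*\|_{L_2(\mu)}^2$. Since $E(y^2\mid\mathbf x)$ is bounded and $\iint\Pi^2\,d\mu\,d\mu=\operatorname{rank}\Pi$, its variance is at most

$$C\Big(\frac{\|\Pi f^*\|_{L_2(\mu)}^2}n+\frac{b^{-m}}{n^2}\Big)\le C\big(b^{2\alpha}\|\Pi f^*\|_{L_2(\mu)}^2+b^{4\alpha}\big).$$

If $H^*_{ll'}\equiv0$, then $\Pi f^*=0$. In general, $(I-P_Z)f^*$ lies within $Cb^\alpha$ of the range of $\Pi$. Lemma 5 therefore gives

$$\|\Pi f^*\|_{L_2(\mu)}\ge\|(I-P_Z)f^*\|_{L_2(\mu)}-Cb^\alpha\ge cb^2\|H^*_{ll'}\|_U-Cb^\alpha .$$

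Note that $\rho_n=b^{\alpha-2}$. First choose $a_0$ large, and then choose the constant multiplying $\rho_n$ large. Chebyshev's inequality makes each error probability at most $\gamma/p^2$, and a union bound completes the proof.

(b) Use the functions and binary responses from the preceding proof, with $b=c_1n^{-2/(4\alpha+m)}$. By (10), each $f_{\boldsymbol\omega}$ belongs to $\mathcal F_m(c\rho_n)$ and has nonlinear set $S$. The zero function belongs to the same class and has no nonlinear variable. For the uniform mixture over $\boldsymbol\omega$ against the zero function,

$$1+\chi^2=E_{\boldsymbol\omega,\boldsymbol\omega'}\Big(1+\sigma^{-2}\sum_j\omega_j\omega_j'\|f_j\|_{L_2(\mu)}^2\Big)^n\le\prod_j\cosh\big(n\sigma^{-2}\|f_j\|_{L_2(\mu)}^2\big)\le e^{Cn^2b^{4\alpha+m}} .$$

For small $c_1$ the total variation distance is at most $1/3$, which proves the claim. □

**Proof of Theorem 4** (a) Let $S\ne T$ be the two coordinate sets, and let $F$ be a nonzero smooth function with compact support in $U$. Transfer $F$ through each embedding and extend by zero. This gives smooth compactly supported functions $h$ and $\widetilde h$ with $h(\mathbf x_S)=F=\widetilde h(\mathbf x_T)$ on $\mathcal X$. Every second partial derivative of each has positive norm on $U$. After a common rescaling, both lie in some $\mathcal F_d(\rho)$, and their nonlinear sets are $S$ and $T$.

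(b) Project $\mathcal X$ onto its first $d$ coordinates. The critical values and the image of the boundary form a compact null set. Hence, over some ball, $\mathcal X$ is a finite union of smooth graphs, the first of which lies in $U$. Let $\phi_1,\dots,\phi_N$ give their $(d+1)$st coordinates. Shrink the ball until each $\phi_i$ is either identical to $\phi_1$ or bounded away from it. Put

$$f=\chi(x_1,\dots,x_{d+1})\,\{x_{d+1}-\phi_1(x_1,\dots,x_d)\}^2,$$

where $\chi$ is a smooth bump of sufficiently small support around a point of the first graph. Then $f$ vanishes on $\mathcal X$.

On the first graph, the Hessian of $f$ in these $d+1$ variables is $2\chi\boldsymbol\nu\boldsymbol\nu^{\mathrm T}$, where $\boldsymbol\nu=(-\nabla\phi_1,1)$. By (R1), no entry of $\boldsymbol\nu$ is zero. The zero function and a small multiple of $f$ are the required pair. □

**Proof of Theorem 5** By $k$-freeness, the linear functions $\mathbf u\mapsto\mathbf g^{\mathrm T}(\mathbf u-\mathbf x)$ realize every Taylor expansion of order $k$ on $\mathcal X$ that vanishes at $\mathbf x$. Let $\mathbf g_0(\mathbf x)$ be the vector of least norm that matches the expansion of $f^*-f^*(\mathbf x)$. It is smooth in $\mathbf x$, so $\mathbf g_0\in\mathcal H^p$. By Taylor's theorem and compactness,

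$$|f^*(\mathbf u)-f^*(\mathbf x)-\mathbf g_0(\mathbf x)^{\mathrm T}(\mathbf u-\mathbf x)|\le C|\mathbf u-\mathbf x|^{k+1}\qquad(\mathbf x,\mathbf u\in\mathcal X).$$

Define the noiseless loss

$$R(\mathbf g)=\frac1{n(n-1)}\sum_{i,j}w_{ij}\big(f^*(\mathbf x^{(i)})-f^*(\mathbf x^{(j)})+\mathbf g(\mathbf x^{(i)})^{\mathrm T}\mathbf z_{ij}\big)^2 .$$

Then $R(\mathbf g_0)\le Cs^{2k+2}$.

Let $\mathcal K$ denote the kernel. For bounded coefficients $q_{ij}$ that depend only on the design,

$$\Big\|\frac1{n(n-1)}\sum_{i,j}q_{ij}(\epsilon_i-\epsilon_j)\mathcal K(\mathbf x^{(i)},\cdot)\Big\|_{\mathcal H}=O_P(n^{-1/2}).\tag{11}$$

Indeed, given the design, this element has the form $n^{-1}\sum_i\epsilon_iv_i$ with $\|v_i\|_{\mathcal H}\le C$.

Let $\widetilde{\mathbf g}$ minimize (3) subject to $\mathbf H=\mathbf 0$. Comparing it with $\mathbf g_0$ and using (11) gives

$$R(\widetilde{\mathbf g})+\lambda_0\|\widetilde{\mathbf g}\|_{\mathcal H^p}^2\le R(\mathbf g_0)+\lambda_0\|\mathbf g_0\|_{\mathcal H^p}^2+O_P(n^{-1/2})\|\widetilde{\mathbf g}-\mathbf g_0\|_{\mathcal H^p}.$$

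Thus $R(\widetilde{\mathbf g})=O_P\{s^{2k+2}+\lambda_0+(n\lambda_0)^{-1}\}$.

Let $G_{ll'}\in\mathcal H$ be the gradient of the loss in (3) with respect to $H_{ll'}$ at $(\widetilde{\mathbf g},\mathbf 0)$. By the Cauchy–Schwarz inequality, (11) and (4),

$$\|G_{ll'}\|_{\mathcal H}\le CR(\widetilde{\mathbf g})^{1/2}+O_P(n^{-1/2})=o_P(\lambda_1).$$

By convexity, the objective at any $(\mathbf g,\mathbf H)$ exceeds its value at $(\widetilde{\mathbf g},\mathbf 0)$ by at least

$$\sum_{l,l'}\big(\lambda_1\pi_{ll'}-\|G_{ll'}\|_{\mathcal H}\big)\|H_{ll'}\|_{\mathcal H}.$$

With probability tending to one, all these coefficients are positive, and every minimizer then has $\mathbf H=\mathbf 0$. □
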